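# Constant versus Time-Varying Curing of Competing Epidemics over Uncorrelated Complex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how much a time-varying curing strategy can gain over a constant one in the long run. The setting is the degree-based mean-field SIS model on an uncorrelated network with finitely many degrees. Any number of strains compete, and curing may depend on the strain and on time but not on the degree. We prove that no strategy brings the mean prevalence below one half of its value under constant curing with the same mean effort. When the epidemic persists and every strain is treated, constant curing is exactly optimal if and only if the network is regular or the strains with the largest effective spreading rate all have the same spreading rate. Otherwise, cycling these strains is strictly better. We derive corresponding results for convex costs. Finally, the best possible constant in the bound lies between 1/2 and 17/22, and no positive constant is valid once degree correlations are allowed.

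**Index Terms**—Competing epidemics, time-varying curing, periodic control, complex networks, maximal inequality.

## I. Introduction

Health authorities and network operators often face several strains that compete for the same hosts. When eradication is too expensive, they must decide both how much treatment to direct at each strain and how to schedule it. A constant schedule is easy to compute and to administer. It is a sound choice only if pulses, rotations and feedback rules cannot do much better.

Chen, Huang, Zhang and Zhu [1] posed the long-run trade-off between curing cost and epidemic severity for two competing susceptible-infected-susceptible (SIS) strains on a complex network. They optimized over constant efforts and found that, apart from ties, at most one strain survives. They left time-varying strategies and additional strains for future work.

We treat both questions together. The contributions, all for the mean-field model with degree-independent curing, are as follows.

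1. On every uncorrelated network and for any number of strains, scheduling a given mean effort can at most halve the mean prevalence (Theorem 1).
2. Scheduling gains nothing on a regular network, or when the leading strains (those with the largest effective spreading rate under the mean effort) share one spreading rate. This covers a single strain with any finite degree distribution (Theorem 2).
3. In every other endemic case with all leading strains treated, cycling these strains is strictly better (Theorem 3).
4. For a given network and supercritical strains, constant curing is optimal for all weights and convex costs if and only if the network is regular or all spreading rates agree. Any strategy that beats the constant optimum must keep two strains in circulation (Theorem 4 and Corollary 2).
5. On suitable networks, cycling lowers the prevalence by more than 11% with two strains and by more than 22% with many (Theorem 5). With degree correlations the gain is unbounded (Proposition 2).

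### A. Related Work

The degree-based model is due to Pastor-Satorras and Vespignani [2]. Competitive exclusion is studied in [3], and recently in [4]. Optimal treatment of two strains without network structure is considered in [5], and the evolutionary effects of periodic treatment in [6]. Gracy, Ye and Anderson [7] show that prevalence feedback can create coexistence in a bivirus system. Their subject is equilibria and stability, whereas we show that coexistence can be necessary for optimality. The dynamic policies of [8] target individual nodes. The pulses of [9] are charged by the number of curing operations, rather than by the curing rate.

The closest results on optimality of constant inputs are those of Sadeghi, Al-Radhawi, Margaliot and Sontag [10] and of Katriel [11], for a scalar bottleneck feeding a linear system. Pugliese Carratelli, Cheng, Parag and Lestas [12] prove optimality of constant interventions for a class of stochastic epidemic models. We know of no earlier comparison of this kind for competing strains with heterogeneous degrees.

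Several tools are borrowed. Comparing logarithmic growth rates is the device of [3]. Lemma 1 adapts Garsia's proof of the maximal ergodic theorem [13]. Theorem 2 uses storage functions, as in [14] and in the spirit of the identity in [11]. Theorem 3 is a frequency-domain second-variation argument of the type introduced in [15].

### B. Organization of the Paper

Section II states the problems, and Section III analyzes equilibria and time averages. Section IV proves the lower bounds, and Section V constructs the cycling strategy. Section VI treats general costs. Section VII gives case studies, and Section VIII concludes.

## II. Problem Formulation

Let $\mathcal K$ be a finite set of positive degrees with probabilities $P(k)>0$ and mean $\langle k\rangle$. The network is *regular* if $|\mathcal K|=1$. For a vector $f=(f_k)$, put

$$\mathsf E[f]=\frac1{\langle k\rangle}\sum_k kP(k)f_k,\qquad \kappa=\mathsf E[k]=\frac{\langle k^2\rangle}{\langle k\rangle}.$$

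We often omit the index $k$. Products of vectors are entrywise, and variances and covariances refer to $\mathsf E$.

Strain $i\in\{1,\dots,n\}$ has spreading rate $\zeta_i>0$ and recovery rate $\gamma_i>0$. The fraction $I_{i,k}$ of degree-$k$ nodes that carry it obeys

$$\dot I_{i,k}=-(\gamma_i+u_i(t))I_{i,k}+\zeta_i kS_k\Theta_i,\qquad \Theta_i=\mathsf E[I_i],\tag{1}$$

where $X_k=\sum_iI_{i,k}$ and $S_k=1-X_k$. For $n=2$ and constant $u$, this is the model of [1]. We fix an initial state with all $I_{i,k}$ and $S_k$ positive. The prevalence of strain $i$ is $\rho_i=\sum_kP(k)I_{i,k}$, and we write $\rho=\sum_i\rho_i$ and $\Theta=\sum_i\Theta_i$.

A *strategy* is a locally integrable function $u:[0,\infty)\to\mathbb R_+^n$. This includes the efforts generated by feedback rules. Write $[f]_T=T^{-1}\int_0^Tf\,dt$, and $[f]$ for its limit when it exists. The first problem is to schedule a given mean effort $v\in\mathbb R_+^n$:

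$$(\mathrm{OP1}):\qquad \rho_{\min}(v)=\inf_{u:\,[u]=v}\ \liminf_{T\to\infty}\,[\rho]_T .$$

For the second problem, let $w_i>0$ be severity weights, and let $c_1,c_2$ be nonnegative, continuous, convex and nondecreasing:

$$(\mathrm{OP2}):\qquad J_{\rm dyn}=\inf_uJ(u),\qquad J(u)=\limsup_{T\to\infty}\Big[c_1(u)+c_2\Big(\sum_iw_i\rho_i\Big)\Big]_T .$$

We denote by $J_{\rm con}$ the infimum over constant strategies, which is the quantity studied in [1].

## III. Network Equilibrium and Time-Average Analysis

### A. Degree Profiles and Steady States

Define the *effective connectivity* $\sigma=\mathsf E[kS]$ and the *profile* $y_{i,k}=I_{i,k}/(k\Theta_i)$ of strain $i$. Then (1) is equivalent to

$$\dot\Theta_i=(\zeta_i\sigma-\gamma_i-u_i)\Theta_i,\tag{2}$$

$$\dot y_i=\zeta_i(S-\sigma y_i),\qquad \mathsf E[ky_i]=1.\tag{3}$$

The normalization bounds every profile by a constant depending only on $P$. Since $\dot S_k\ge\gamma_{\min}(1-S_k)-k\zeta_{\max}S_k$, the function $\sigma\le\kappa$ is bounded away from zero.

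For $s\in(0,\kappa]$, let $\theta(s)\in[0,1)$ be the unique solution of $\mathsf E[k/(s+k\theta)]=1$. Put

$$y^s=\frac1{s+k\theta(s)},\qquad X^s=k\theta(s)y^s,\qquad S^s=sy^s,\qquad R(s)=\sum_kP(k)X^s_k .$$

Then $\mathsf E[kS^s]=s$. Both $\theta$ and $R$ are continuous and decreasing, and they vanish at $\kappa$.

**Definition 1.** The *level* of an effort $v$ is

$$s(v)=\min\Big\{\kappa,\ \min_i\frac{\gamma_i+v_i}{\zeta_i}\Big\}.$$

A strain is *leading* if it maximizes the effective spreading rate $\zeta_i/(\gamma_i+v_i)$.

Integrating (2) gives

$$\frac1T\log\frac{\Theta_i(T)}{\Theta_i(0)}=\zeta_i[\sigma]_T-\gamma_i-[u_i]_T.\tag{4}$$

Suppose $[u]=v$. Because $\Theta_i\le1$, we obtain

$$\limsup_{T\to\infty}\,[\sigma]_T\le s(v).\tag{5}$$

By (4) again, every strain with $(\gamma_i+v_i)/\zeta_i>s(v)$ dies out exponentially.

An *averaging sequence* is a sequence $T\to\infty$ along which all $[I_{i,k}]_T$ converge. Every sequence tending to infinity contains one. Hats denote the limits along it, such as $\hat X$, $\hat\sigma$ and $\hat\rho$.

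### B. Convergence under Constant Curing

The convergence proof in [1] normalizes both total recovery rates to one, which a change of time achieves only when they are equal. We need unequal rates and also ties, so we give a separate proof.

**Proposition 1.** *Under a constant effort $v$ with level $s$, we have $\Theta\to\theta(s)$ and $I_i-k\Theta_iy^s\to0$ for every $i$. In particular, $\rho\to R(s)$.*

*Proof.* Put $\delta_i=\gamma_i+v_i$, $A_i=\zeta_ikS\Theta_i$ and $B_i=\delta_iI_i$, so that $\dot I_i=A_i-B_i$. The function

$$V=\mathsf E\Big[S\log S-S+\sum_iI_i\log(\delta_iy_i/\zeta_i)\Big]$$

is bounded, since $I_i=k\Theta_iy_i$. Using $\mathsf E[I_i\dot y_i/y_i]=\Theta_i\mathsf E[k\dot y_i]=0$, we find

$$\dot V=-\sum_i\mathsf E\big[(A_i-B_i)\log(A_i/B_i)\big]\le-c\sum_i\mathsf E[\dot I_i^2]$$

for some $c>0$, because $A_i$ and $B_i$ are bounded. Thus $\dot I_i$ is square integrable and Lipschitz, so it tends to zero. Every limit point is therefore an equilibrium.

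At an equilibrium, $\sigma$ belongs to the finite set $\{\kappa,\delta_1/\zeta_1,\dots,\delta_n/\zeta_n\}$. Hence $\sigma(t)$ converges to a member of this set, which is $s$ by (5). At a limit point we then have $I_i=kS\Theta_i/s$, so $S=s/(s+k\Theta)$. The equation $\mathsf E[kS]=s$ gives $\Theta=\theta(s)$. ∎

## IV. Limits of Time-Varying Curing

### A. A Universal Bound

The mean effort constrains $\hat\sigma$, which weights the infected nodes by $k^2$. A strategy can lower the prevalence at fixed $\hat\sigma$ only by moving infection from low degrees to high degrees. We show that this transfer is limited.

Fix degrees $k<l$, and put $r=k/l$ and $\mu(t)=\min_iI_{i,k}(t)/I_{i,l}(t)$. Note that $X_k\ge\mu X_l$.

**Lemma 1.** *There is a constant $C$ such that, for all $b\in(0,1)$ and $T>0$,*

$$\int_0^T\Big(\frac brS_l-S_k\Big)\mathbf 1\{\mu<b\}\,dt\ge-C.$$

*Proof.* Put $f=bS_l/r-S_k$ and $e_i=(by_{i,l}/r-y_{i,k})/\zeta_i$. By (3),

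$$\dot e_i=f-\zeta_i\sigma e_i.$$

The function $D=\max\{0,e_1,\dots,e_n\}$ is absolutely continuous, and $D>0$ exactly when $\mu<b$. Almost everywhere, $\dot D$ is the derivative of a function attaining the maximum. Hence $\dot D\le f\,\mathbf 1\{\mu<b\}$. The integral is therefore at least $-D(0)$, which is bounded uniformly in $b$. ∎

**Lemma 2.** *Let $s\in(0,\kappa)$. If $\hat X_l\ge X_l^s$ along an averaging sequence, then $\hat X_k\ge\frac12X_k^s$ for every degree $k<l$.*

*Proof.* Put $a=X_k^s/X_l^s$. The formula for $X^s$ gives

$$r<a<1,\qquad (a-r)S_l^s=r(1-a)X_l^s.\tag{6}$$

Let $\varphi(b)=(1-a)/(1-b)^2$, and define

$$F(t)=\int_0^a\varphi(b)\Big(\frac brS_l-S_k\Big)\mathbf 1\{\mu<b\}\,db,\qquad \lambda(t)=\int_0^a\varphi(b)\mathbf 1\{\mu<b\}\,db .$$

By Lemma 1 and Fubini's theorem, $\liminf[F]_T\ge0$.

Write $bS_l/r-S_k=(X_k-X_l)+(b/r-1)S_l$. The last term is positive only for $b>r$, and $\varphi\le1/(1-a)$ on $(0,a)$. Therefore

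$$F\le\lambda(X_k-X_l)+BS_l,\qquad B=\frac{(a-r)^2}{2r(1-a)}.$$

If $\mu<a$, then $\lambda=(a-\mu)/(1-\mu)\in(0,1)$, and

$$X_k-\lambda(X_k-X_l)\ge\big((1-\lambda)\mu+\lambda\big)X_l=aX_l.$$

If $\mu\ge a$, then $\lambda=0$ and the left side is again at least $aX_l$. So at all times

$$X_k\ge aX_l-BS_l+F.$$

We average this inequality, then use $\hat X_l\ge X_l^s$, $\hat S_l\le S_l^s$ and (6):

$$\hat X_k\ge aX_l^s-BS_l^s=\frac{a+r}2X_l^s\ge\frac12X_k^s.\qquad∎$$

**Theorem 1.** *For every strategy and every averaging sequence, $\hat\rho\ge\frac12R(\hat\sigma)$. Consequently, for every $v$,*

$$\tfrac12R(s(v))\le\rho_{\min}(v)\le R(s(v)).$$

*Proof.* Put $s=\hat\sigma$. We may assume $s<\kappa$. Let $d_k=\hat X_k-X_k^s$. Since $\mathsf E[k\hat S]=s=\mathsf E[kS^s]$, we have $\sum_kP(k)k^2d_k=0$. Hence there is a largest degree $l$ with $d_l\ge0$, and

$$\hat\rho-R(s)=\sum_kP(k)\Big(1-\frac{k^2}{l^2}\Big)d_k.$$

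The terms with $k\ge l$ are nonnegative. By Lemma 2, each term with $k<l$ is at least $-\frac12P(k)X_k^s$. This proves the first claim.

For the lower bound on $\rho_{\min}$, choose an averaging sequence attaining $\liminf[\rho]_T$, and use (5) and the monotonicity of $R$. The upper bound is Proposition 1. ∎

*Remark:* The constant does not depend on the degrees, the number of strains, their rates, or the size of the pulses used.

### B. Exact Optimality of Constant Curing

**Theorem 2.** *There is a constant $L\ge0$, depending only on $P$ and equal to zero for a regular network, such that for every strategy, averaging sequence and strain $j$,*

$$\hat\rho+L\sum_{i:\,\zeta_i\ne\zeta_j}\hat\rho_i\ \ge\ R(\hat\sigma).\tag{7}$$

*In particular, $\rho_{\min}(v)=R(s(v))$ if the network is regular or all leading strains have the same spreading rate.*

*Proof.* We may assume $s=\hat\sigma<\kappa$. Write $\theta=\theta(s)$, $y^*=y^s$, $y=y_j$ and $\zeta=\zeta_j$. Let $\xi$ be the sum in (7), and let $C$ denote constants depending only on $P$.

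Put $e=\sum_i\Theta_i(y_i-y)$. Then $\mathsf E[ke]=0$ and $X=k(\Theta y+e)$, so

$$\zeta^{-1}\dot y=1-(k\Theta+\sigma)y-ke,\qquad \rho/\langle k\rangle=\Theta\mathsf E[y]+\mathsf E[e].$$

If $\zeta_i=\zeta$, then $y_i-y\to0$ by (3). Since $\Theta_i\le C\rho_i$, the time average of $|e|$ is asymptotically at most $C\xi$. On a regular network, $e=0$.

We use two bounded storage functions built from $f=y-2y^*$.

For the first, note that $\mathsf E[kf]=-1$, $fy\ge-(y^*)^2$ and $(k\theta+s)y^*=1$. Hence

$$\begin{aligned}\frac1{2\zeta}\frac d{dt}\mathsf E[kf^2]&=-1-\mathsf E[k(k\Theta+\sigma)fy]-\mathsf E[k^2fe]\\&\le(\Theta-\theta)\mathsf E[(ky^*)^2]+(\sigma-s)\mathsf E[k(y^*)^2]+C|e|.\end{aligned}$$

The left side averages to zero, and $\mathsf E[(ky^*)^2]\ge1$. Therefore

$$\hat\Theta\ge\theta-C\xi.\tag{8}$$

For the second, consider the positive semidefinite form $Q(g,h)=\Theta\mathsf E[kgh]+\sigma\operatorname{Cov}(g,h)$. It satisfies

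$$Q(f,y)=Q(y-y^*,y-y^*)-Q(y^*,y^*)\ge-Q(y^*,y^*).$$

With $G=2\mathsf E[y^*]-\mathsf E[k(y^*)^2]$, we obtain

$$\begin{aligned}\frac1{2\zeta}\frac d{dt}\operatorname{Var}(f)&=\Theta\mathsf E[f]-Q(f,y)-\mathsf E[kfe]\\&\le\frac\rho{\langle k\rangle}-\Theta G+\sigma\operatorname{Var}(y^*)+C|e|.\end{aligned}$$

Averaging gives

$$\hat\rho/\langle k\rangle\ge\hat\Theta G-s\operatorname{Var}(y^*)-C\xi.\tag{9}$$

The covariance of $y^*$ with the constant $(k\theta+s)y^*$ is zero, so

$$s\operatorname{Var}(y^*)=\theta\big(\mathsf E[y^*]-\mathsf E[k(y^*)^2]\big).$$

It follows that $0<G\le2$ and $\theta G-s\operatorname{Var}(y^*)=\theta\mathsf E[y^*]=R(s)/\langle k\rangle$. Substituting (8) into (9) proves (7).

The last claim follows from (5) by taking $j$ leading, because non-leading strains die out. ∎

## V. Strain Cycling via Periodic Curing

### A. Motivation of Strain Cycling

By (3), each profile tracks $S/\sigma$ at a speed proportional to $\zeta_i$. When the infection level oscillates, strains with different spreading rates therefore have different profiles. The operator can favor whichever strain is currently more concentrated on high degrees, since it depresses $\sigma$ with fewer infected nodes. The next theorem shows that this gain is of first order in the amplitude of the oscillation.

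### B. Strict Improvement over Constant Curing

**Theorem 3.** *Suppose the network is not regular, $s=s(v)<\kappa$, every leading strain has $v_i>0$, and two leading strains have different spreading rates. Then there is $\Delta>0$ such that, from every initial state, some bounded strategy achieves*

$$[u]=v,\qquad[\rho]=R(s)-\Delta.$$

*Its trajectory converges to a periodic orbit that carries all the leading strains. The number $\Delta$ does not depend on the efforts applied to the other strains.*

*Proof.* Let the leading strains be $1,\dots,m$, with $\zeta_1\ne\zeta_2$. Write $\theta=\theta(s)$ and $y^*=y^s$. In Steps 1–3 the other strains are absent.

*Step 1: a family of stable orbits.* We will choose a frequency $\omega$ and a zero-mean sinusoid $g$ of that frequency. For small parameters $\nu,\epsilon,\eta$, set

$$\vartheta_i(t)=p_i(t)(\theta+\nu+\epsilon\cos\omega t),\qquad p_1=\tfrac1m+\eta g,\qquad p_2=\tfrac1m-\eta g,$$

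with $p_i=1/m$ for $3\le i\le m$. Apply the feedback

$$u_i=\zeta_i\sigma-\gamma_i-\dot\vartheta_i/\vartheta_i+\log(\Theta_i/\vartheta_i).\tag{10}$$

By (2), $\log(\Theta_i/\vartheta_i)$ decays like $e^{-t}$. At zero parameters, the point $E$ given by $\Theta_i=\theta/m$ and $y_i=y^*$ is an equilibrium, and there $u_i=v_i>0$.

Use the inner product $(f,f')=\mathsf E[kff'/y^*]$. The map $\Pi f=f-y^*\mathsf E[kf]$ is the orthogonal projection onto $H=\{h:\mathsf E[kh]=0\}$. Let $h_i\in H$ and $\phi$ be the variations of $y_i$ and $\Theta$, and put $\bar h=m^{-1}\sum_ih_i$. The linearization of (3) at $E$ is

$$\dot h_i=-\zeta_i\big(sh_i+\theta\,\Pi(k\bar h)+\phi\,\Pi(ky^*)\big).\tag{11}$$

When $\phi=0$,

$$\frac d{dt}\sum_i\frac{\|h_i\|^2}{2\zeta_i}=-s\sum_i\|h_i\|^2-m\theta\,(k\bar h,\bar h)\le-s\sum_i\|h_i\|^2.$$

Thus the linearization at $E$ is stable. For small parameters, the period map is a contraction of a neighborhood of $E$ in a suitable norm. It yields a unique nearby periodic orbit, which is exponentially stable, depends smoothly on the parameters, and attracts $E$. The efforts remain close to $v$, and $\Theta_i=\vartheta_i$ on the orbit.

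For $\epsilon=0$, the orbit has $y_i\equiv y^{s'}$ and $\sigma\equiv s'$, where $\theta(s')=\theta+\nu$. Since $\theta'(s)\neq0$, the implicit function theorem gives $\nu=\nu(\epsilon,\eta)$, with $\nu(0,\eta)=0$, such that $[\sigma]=s$. With this choice, (4) gives $[u_i]=v_i$. Also, $[\rho]=R(s)$ whenever $\epsilon=0$.

*Step 2: the first variation.* Fix $\eta$, and let $\partial$ denote the derivative in $\epsilon$ at $0$. Put

$$h_i=\partial y_i,\qquad x=[\partial X],\qquad \chi=[g(h_1-h_2)].$$

Averaging (3) gives $[S]=[\sigma y_i]$. Since $[\partial\sigma]=0$, it follows that $[h_i]=-x/s$ for every $i$. Differentiating $X=k\Theta\sum_ip_iy_i$ and averaging, we find $x=k(y^*\partial\nu-\theta x/s+\theta\eta\chi)$, that is,

$$x=sky^*(y^*\partial\nu+\theta\eta\chi).$$

Define

$$k_0^2=\frac{\mathsf E[k^2(y^*)^2]}{\mathsf E[(y^*)^2]},\qquad \Psi(f)=\mathsf E\Big[\Big(1-\frac{k^2}{k_0^2}\Big)y^*f\Big],$$

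so that $\Psi(y^*)=0$. As $\mathsf E[kx]=-[\partial\sigma]=0$,

$$\frac{\partial[\rho]}{\langle k\rangle}=\mathsf E\Big[\Big(1-\frac{k^2}{k_0^2}\Big)\frac xk\Big]=s\theta\eta\,\Psi(\chi).\tag{12}$$

*Step 3: choice of $\omega$ and $g$.* At $\eta=0$, the $h_i$ do not depend on $g$. They form the periodic solution of (11) with $\phi=\partial\nu+\cos\omega t$. Since $h_1-h_2$ has zero mean, it equals $\operatorname{Re}(d\,e^{\mathrm i\omega t})$ for some vector $d$. By (11),

$$\mathrm i\omega d\to(\zeta_2-\zeta_1)\Pi(ky^*)\qquad\text{as }\omega\to\infty.$$

Because $\Psi(y^*)=0$ and there are at least two degrees,

$$\Psi(\Pi(ky^*))=\Psi((k-k_0)y^*)=-k_0^{-2}\,\mathsf E\big[(k-k_0)^2(k+k_0)(y^*)^2\big]<0.$$

For large $\omega$, the function $g=-\Psi(h_1-h_2)|_{\eta=0}$ is therefore a nonzero sinusoid. With this choice, $\Psi(\chi)=-[g^2]<0$ at $\eta=0$, and hence $\Psi(\chi)<0$ for some small $\eta>0$. By (12), a small $\epsilon>0$ gives an orbit with $[\rho]=R(s)-\Delta$ and $\Delta>0$.

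*Step 4: reaching the orbit.* Restore the other strains, with $u_i=v_i$ for $i>m$. The linearization along the orbit is block triangular. Each new block is a positive linear system in which $\mathsf E[I_i]$ has mean growth rate $\zeta_is-\gamma_i-v_i<0$. So the orbit remains exponentially stable. Under (10), every state close enough to $E$ converges to it with nonnegative efforts.

It remains to steer the state near $E$. For $i\le m$, the quantity $\zeta_i^{-1}\log(m\Theta_i/\theta)$ has derivative $\sigma-s-(u_i-v_i)/\zeta_i$. Suitable extra efforts on $[0,1]$ make these $m$ quantities equal, and under $u=v$ they then stay equal. By Proposition 1 their common value tends to zero, and the state tends to $E$. We switch to (10) at a large multiple of the period. ∎

Theorems 2 and 3 together give an exact criterion.

**Corollary 1.** *Let $s(v)<\kappa$, and let $v_i>0$ for every leading strain. Constant curing solves (OP1) if and only if the network is regular or all leading strains have the same spreading rate.*

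## VI. Optimal Curing Strategy Design

In this section every strain is supercritical, meaning that $s_i:=\gamma_i/\zeta_i<\kappa$. For $s\in[\min_is_i,\kappa]$, define

$$U_i(s)=\max\{0,\zeta_is-\gamma_i\},\qquad W(s)=\min\{w_i:s_i\le s\},$$

and put

$$\Phi(a)=\min_s\big\{c_1(U(s))+c_2(aW(s)R(s))\big\}.\tag{13}$$

The minimum exists because $W$ is lower semicontinuous.

**Theorem 4.**

1. *We have $\Phi(\frac12)\le J_{\rm dyn}\le J_{\rm con}=\Phi(1)$. If $c_2$ is linear, then $J_{\rm con}\le2J_{\rm dyn}$.*
2. *If any two strains with different spreading rates have weights differing by a factor of at least $1+L$, then $J_{\rm dyn}=J_{\rm con}$. This includes regular networks and equal spreading rates.*
3. *If $J(u)<J_{\rm con}$, then two strains with different spreading rates both have $\hat\rho_i>0$ along some averaging sequence.*
4. *Let the network be non-regular, and let $c_1$ and $c_2\ne0$ be linear. Suppose $\Phi(1)$ is attained at some $s<\kappa$, and two strains with different spreading rates have $U_i(s)>0$ and $w_i=W(s)$. Then $J_{\rm dyn}<J_{\rm con}$.*

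*Proof.* Given $s$, pick a strain $j$ attaining $W(s)$. Set $v_j=U_j(s)$, and $v_i=U_i(s)+\varepsilon$ for $i\neq j$. This effort has level $s$, and all strains other than $j$ die out. Proposition 1 and $\varepsilon\to0$ give $J_{\rm con}\le\Phi(1)$.

Now take any strategy. Put $s=\limsup[\sigma]_T$, and choose an averaging sequence with $\hat\sigma=s$. By (4), every strain with $s_i>s$ dies out. Hence $s\ge\min_is_i$, since otherwise $\sigma\to\kappa$. Also by (4), $\liminf[u_i]_T\ge U_i(s)$ along the sequence. Jensen's inequality yields

$$J(u)\ge c_1(U(s))+c_2\Big(\sum_iw_i\hat\rho_i\Big),\qquad \sum_iw_i\hat\rho_i\ge W(s)\hat\rho.\tag{14}$$

For constant strategies $\hat\rho=R(s)$, and in general $\hat\rho\ge R(s)/2$ by Theorem 1. This proves 1).

For 2), let $j$ attain $W(s)$. Every strain with $s_i\le s$ and $\zeta_i\ne\zeta_j$ has $w_i\ge(1+L)W(s)$. So (7) gives $\sum_iw_i\hat\rho_i\ge W(s)R(s)$, and (14) gives $J(u)\ge\Phi(1)$.

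For 3), suppose all strains with $\hat\rho_i>0$ share one spreading rate. Then (7) gives $\hat\rho\ge R(s)$, and again $J(u)\ge\Phi(1)$.

For 4), give the two strains mean efforts $U_i(s)$, and give the others $U_i(s)+\varepsilon$. Theorem 3 applies, with $\Delta$ independent of $\varepsilon$. Letting $\varepsilon\to0$ gives $J_{\rm dyn}\le J_{\rm con}-c_2(W(s)\Delta)$. ∎

*Remark:* The tie required in Theorem 3 arises from optimization itself. Under the cheapest effort $U(s)$ of level $s$, every treated strain is leading.

**Corollary 2.** *Fix the network and supercritical strains. Then $J_{\rm dyn}=J_{\rm con}$ for all weights and costs if and only if the network is regular or $\zeta_1=\dots=\zeta_n$.*

*Proof.* Sufficiency is part 2) of Theorem 4. For necessity, put $\psi=\theta(s)/s$, which decreases with $s$. Then $s=\mathsf E[k/(1+k\psi)]$ and $R=\langle k\rangle\mathsf E[\psi/(1+k\psi)]$. Hence $R'(s)=-\langle k\rangle/k_0^2$, where $k_0^2$ is the mean of $k^2$ under weights proportional to $kP(k)(1+k\psi)^{-2}$.

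The derivative of this mean in $\psi$ is the covariance, under the same weights, of $k^2$ with $-2k/(1+k\psi)$. It is nonpositive, so $R$ is convex.

Fix $s\in(\max_is_i,\kappa)$. Take $w_i=1$, $c_2(x)=x$ and $c_1(u)=|R'(s)|\sum_iu_i/\sum_i\zeta_i$. The objective in (13) with $a=1$ is convex and stationary at $s$, so part 4) applies. ∎

## VII. Case Studies

### A. Gain on Networks of Hubs and Leaves

**Theorem 5.** *For every $c>17/22$ there are a network with two degrees, finitely many strains, an initial state and a periodic strategy such that $[\rho]<c\,R(s([u]))$. For $c=8/9$, two strains suffice.*

*Proof.* A *cycle* consists of rates $\zeta_i>0$ and smooth positive functions $\alpha,p_1,\dots,p_n$ of $\tau$ with a common period, such that

$$\sum_ip_i=1,\qquad p_i'<\zeta_ip_i.$$

Let $z_i$ be the periodic solution of $z_i'=\zeta_i(\alpha-z_i)$, and put $z=\sum_ip_iz_i$. The *value* of the cycle is $\mathsf M[\alpha z]/\mathsf M[\alpha]^2$, where $\mathsf M$ is the mean over a period.

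*Step 1: every value is a limit of prevalence ratios.* Take degrees $1$ and $K=\epsilon^{-2}$, with $P(1)=KP(K)$. Each then has weight $1/2$ under $\mathsf E$. Set

$$y_{i,1}=\epsilon z_i,\qquad y_{i,K}=(2-\epsilon z_i)/K,\qquad I_{i,k}=k\Theta p_iy_{i,k}.$$

Determine $\Theta(\tau)$ and $\sigma(\tau)$ from the linear equations

$$S_1=1-\epsilon z\Theta=\epsilon\alpha\sigma,\qquad S_K=1-(2-\epsilon z)\Theta=(2-\epsilon\alpha)\sigma/K.$$

As $\epsilon\to0$, we have $\Theta\to1/2$ and $\epsilon\sigma\to1/\alpha$ in $C^1$.

By construction, $\mathsf E[kS]=\sigma$. Equation (3) holds in the time defined by $dt=d\tau/\sigma$, and (2) holds with $\gamma_i=1$ and

$$u_i=\sigma\big(\zeta_i-(\log(\Theta p_i))'\big)-1.$$

These efforts are positive for small $\epsilon$. By (4), the level of $[u]$ is $s=[\sigma]\sim1/(\epsilon\mathsf M[\alpha])$, and so $\theta(s)\to1/2$. Therefore

$$\frac{[\rho]}{\langle k\rangle}\sim\frac\epsilon4\,\frac{\mathsf M[\alpha z]}{\mathsf M[\alpha]},\qquad \frac{R(s)}{\langle k\rangle}\sim\frac1{4s}\sim\frac\epsilon4\,\mathsf M[\alpha].$$

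The ratio tends to the value of the cycle.

*Step 2: adding a slow strain.* Take a cycle of value $c$, rescaled to have period $1$ and $\mathsf M[\alpha]=1$. Let $A>0$ and $p\in(0,1)$ be smooth with a common period, and suppose $p'<p$. Let $Z$ be the periodic solution of $Z'=A-Z$.

Form a new cycle with $\tilde\alpha=A(\tau)\alpha(N\tau)$. The old strains receive rates $N\zeta_i$ and shares $(1-p(\tau))p_i(N\tau)$. A new strain receives rate $1$ and share $p$. Let $N\to\infty$ through values for which $N$ times the period of $(A,p)$ is an integer.

The growth constraints hold for large $N$. For an old strain, $D=\tilde z_i-Az_i(N\tau)$ solves $D'=-N\zeta_iD-A'z_i(N\tau)$, so $D=O(1/N)$. For the new strain, $\tilde z_{n+1}\to Z$ uniformly by averaging. The new value thus tends to

$$\Gamma(c)=\frac{\mathsf M[pAZ+c(1-p)A^2]}{\mathsf M[A]^2}.\tag{15}$$

*Step 3: explicit choices.* On the period $(-\Lambda,h]$, take $p=\min\{e^\tau,1\}$. Take $A=A_0$ on $(-\Lambda,0]$, with $A_0\ge0$ continuous, and $A=1/h$ on $(0,h]$.

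This pair is a limit of admissible pairs. Indeed, we may mollify $A+\delta$ and $(1-\delta)p^{1-\delta}$, and the growth constraint survives because the only jump of $p$ is downward. The expression (15) converges by bounded convergence.

Now let $h\to0$. Across the pulse, $Z$ rises from $Z(0)$ to $Z(0)+1$. The pulse contributes $1$ to $\int A$ and $Z(0)+\frac12$ to $\int pAZ$.

For two strains, start from the constant one-strain cycle, which has value $1$. Take $\Lambda=2$ and $A_0=1$. Then $Z=1+\beta e^{-\tau}$ on $(-2,0]$, with $\beta=1/(e^2-1)<1/6$, and

$$\Gamma(1)=\frac{2\big(2(1+\beta)+\frac32+\beta\big)}{9}=\frac{7+6\beta}9<\frac89.$$

For many strains, let $c_*\ge0$ be the infimum of all values. Then $c_*\le\Gamma(c_*)$. Using $\mathsf M[A]^2\ge2\mathsf M[A]-1$, we get

$$0\le\int\big\{p(AZ-2c_*A+c_*)+c_*(1-p)(A-1)^2\big\}\,d\tau$$

over one period. Take $A_0=1-e^\tau$, let $h\to0$, and then let $\Lambda\to\infty$. For $\tau\le0$ we have $Z\to1-e^\tau/2$, and the integrand is $O(e^\tau)$. The pulse contributes $1-2c_*$. Substituting $p=e^\tau$,

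$$\begin{aligned}0&\le1-2c_*+\int_0^1\Big\{(1-p)\Big(1-\frac p2\Big)+c_*(2p-1)+c_*p(1-p)\Big\}dp\\&=\frac{17}{12}-\frac{11}6c_*.\end{aligned}$$

Hence $c_*\le17/22$, and Step 1 completes the proof. ∎

### B. Effect of Degree Correlations

In the correlated model [16], a single strain obeys

$$\dot I_k=-(\gamma+u)I_k+\zeta(1-I_k)\sum_lA_{kl}I_l,$$

where $A_{kl}=kP(l\mid k)$ and $P(k)A_{kl}=P(l)A_{lk}$. This system preserves the order of initial states. For irreducible $A$ and constant $u$, one equilibrium attracts every nonzero initial state [17].

**Proposition 2.** *On correlated networks with three degrees, the ratio of the mean prevalence under periodic curing to that under constant curing with the same mean effort can be arbitrarily small.*

*Proof.* Fix an integer $M\ge3$. Take a core $C$, hubs $H$ and leaves $F$, with sizes in the ratio $MN:1:N^7$. Let $\gamma=1/2$ and $\zeta=N^{-4}$, and let the nonzero entries of $A$ be

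$$A_{CC}=N^4,\quad A_{CH}=N^3,\quad A_{HC}=MN^4,\quad A_{HF}=N^7,\quad A_{FH}=1.$$

Put $\delta=\gamma+u\in[\frac12,1]$ and $x=N^4I_F$. For constant $\delta$, the attracting equilibrium satisfies

$$\begin{gathered}\delta I_C=(1-I_C)(I_C+I_H/N),\qquad \delta I_H=(1-I_H)(MI_C+x/N),\\ \delta x=(1-N^{-4}x)I_H.\end{gathered}$$

Here $x\le2$, and comparison with the logistic equation gives $I_C\ge1-\delta$. As $N\to\infty$, it follows that $I_C\to1-\delta$ and

$$N^4\rho\to\frac{M(1-\delta)}{\delta\,(\delta+M(1-\delta))}.$$

This limit is at least $1/2$ at $\delta=1-1/M$, at most $2$ at $\delta=1/2$, and zero at $\delta=1$.

Use $\delta=1/2$ for a fraction $2/M$ of each period, and $\delta=1$ for the rest. The mean of $\delta$ is $1-1/M$. In each phase, the solution lies below the one started from full infection. As the period grows, the mean prevalence is therefore asymptotically at most the corresponding mixture of the two equilibrium values. The ratio is at most $8/M+o(1)$, and $M$ is arbitrary. ∎

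## VIII. Conclusion

In the uncorrelated mean-field model, constant curing is always within a factor of two of the best schedule in mean prevalence. When the epidemic persists and the leading strains are treated, it fails to be optimal exactly when both the degrees and the spreading rates of those strains are heterogeneous. An operator then benefits from keeping several strains in circulation, although constant curing generically leaves only one.

Three questions remain open. We have not determined the best constant in Theorem 1, which lies in $[1/2,17/22]$. Corollary 1 does not cover ties in which a leading strain receives no treatment. Finally, we do not know whether analogous bounds hold for the stochastic epidemic on a fixed random graph.
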